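# Bayesian Dissuasion with a Changing State: Fixed Delays and the Value of Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender wants to keep a forward-looking receiver from pulling a bandit arm. The arm moves between a gain state and a loss state according to a Markov chain that she observes, and he learns privately from each pull. We study the strategy that announces every switch to the gain state after a fixed delay. If the gain state is absorbing and either good news or bad news is conclusive, this strategy is exactly optimal for a sender who cannot monitor the receiver, at every prior and discount factor. For arbitrary informative finite signals, and allowing recurrent switches, it is asymptotically optimal when switches are rare and the players are correspondingly patient. In that regime the delay obeys an explicit square-root law, and memoryless announcements lose a factor of at least $\sqrt2$ in the sender's saving relative to full disclosure. Monitoring the receiver's actions multiplies that saving by an explicit factor smaller than $\sqrt2$.

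**Keywords:** dynamic persuasion, restless bandit, private learning, delayed disclosure, monitoring, law enforcement.

**JEL classification:** C73; D82; D83; K42.

## 1. Introduction

D'Antoni, Lehrer, Solan and Tabbach (2024), henceforth DLST, study a sender who uses information to keep a receiver away from a one-armed bandit. Their leading example is an enforcement agency facing an offender who can learn its efficiency by offending. Their game has two periods and a fixed state, either $G$ (acting gains) or $L$ (acting loses). They find that a sender who cannot condition on the receiver's behavior should disclose only at the outset. Delay is useful when it can reward restraint.

Enforcement capacity, however, changes. The agency keeps receiving news, and the offender keeps having a reason to explore. We therefore let the state follow a Markov chain over an infinite horizon. Call a switch from $L$ to $G$ an *opening*, and let $b$ be its probability per period. When should an opening be announced?

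The usual method of dynamic persuasion takes the public belief as the state variable, and it does not apply here. The receiver may have private signals. Moreover, the value of exploring depends on how long an undisclosed opening will stay undisclosed, which the belief does not record.

**Timing.** Suppose the sender cannot monitor the receiver.

- If $G$ is absorbing and news is conclusive in at least one direction, a fixed delay is exactly optimal among all strategies. Its length solves a single equation (Theorem 1).
- For general signals, and allowing recurrent switches, a fixed delay is asymptotically optimal in the *slow regime*. There $b$ is small, and the discount rate and the probability of leaving $G$ sum to a quantity of order $b$. The delay is
$$\sqrt{2c\kappa/b}+O(\log(1/b)),$$
where $c$ is the loss from acting in $L$ and $\kappa$ is an explicit constant of the signal distributions. Every nearly optimal strategy produces nearly this much restraint after nearly every opening (Theorem 2).

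A receiver who discovers an opening profits until it is announced. Old openings are easier to discover, and long delays make discovery more valuable. For a given average delay, the sender therefore wants as little variation as possible.

**Efficiency.** We measure the sender's success by her *saving*, the reduction of her loss relative to full disclosure. In the slow regime, action-based and signal-based provision both multiply the saving by a factor tending to $\sqrt\chi$, where $\chi\in[1,2)$ is a second explicit constant (Theorem 3). Thus, asymptotically, a sender who observes nothing obtains more than 70% of the saving available under any monitoring technology.

**Our Contribution.** The main step is a bound on what *any* unconditional strategy achieves, including strategies under which the receiver explores and holds beliefs unknown to the sender. We let him run additional experiments on a clock that advances only when he would have refrained. A weighted sum of the resulting incentive constraints bounds the sender's payoff without tracking his beliefs.

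**Related Literature.** Ely (2017) and Renault, Solan and Vieille (2017) extend Kamenica and Gentzkow (2011) to a Markov state. With two states and a myopic receiver who has no other information, the greedy rule, which caps the public belief at a cutoff, is optimal. The delayed announcement is due to Ely, who uses it to implement this belief path when the state is absorbing. In that setting the delay is of order $1/b$, and all implementations of the belief path are equivalent. Private learning changes the order of the delay and breaks the equivalence.

Farhadi and Teneketzis (2020) and Koh, Sanguanmoo and Zhong (2024) allow a changing state and a forward-looking receiver who decides when to stop. He does not generate private signals by acting. In Ball (2023) and Zhao et al. (2024), future information rewards observed behavior, and Theorem 3 uses the same threat of silence. Matysková and Montes (2023) study static persuasion of a receiver who can buy more information.

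Our benchmark without a sender is close to change detection with costly observations (Banerjee and Veeravalli, 2012), and serves here as a tool. Constants like $\kappa$ go back to Lorden (1977). The running-minimum device in Lemma 1 comes from index theory (Weber, 1992; Bank and El Karoui, 2004), as does the idea of comparing strategies on a separate clock.

**The structure of the paper.** Sections 2 and 3 give the model and its applications, and Section 4 the benchmark. Section 5 treats unconditional provision and Section 6 treats monitoring. Section 7 summarizes. The proofs are in the appendix.

## 2. The Model

Periods are $t=0,1,2,\dots$. The state $\omega_t\in\{G,L\}$ is a Markov chain with $\mathbb P(\omega_0=G)=q\in[0,1)$. It moves from $L$ to $G$ (an *opening*) with probability $b\in(0,1)$, and from $G$ to $L$ (a *closing*) with probability $a\in[0,1)$. A *spell* is a maximal interval of periods with the same state.

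In each period the sender ("she") observes $\omega_t$ and sends a message. The receiver ("he") then acts or refrains. Refraining gives no payoff and no information. Acting costs the sender $1$ and gives the receiver an expected payoff of $1$ in $G$ and $-c<0$ in $L$.

Acting also produces a signal from a finite set, with distribution $f_{\omega_t}$, where $f_G\ne f_L$. Signals are independent given the states, and they include whatever the receiver observes about his payoff. Both players discount by $\delta\in(0,1)$, and we write $\beta:=\delta(1-b)$.

The sender commits to a strategy, and the receiver chooses a best response, breaking ties in her favor. Her strategy is *unconditional* if it depends on neither his actions nor his signals.

Let $Z=f_G(s)/f_L(s)\in[0,\infty]$ be the likelihood ratio of a signal $s$. We say that:

- *good news is conclusive* if every signal has $Z\le1$ or $Z=\infty$;
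- *bad news is conclusive* if every signal has $Z=0$ or $Z\ge1$.

These cases include discrete versions of the breakthrough and breakdown bandits of Keller, Rady and Cripps (2005) and Keller and Rady (2015). In DLST the signal is positive with probability $\alpha_G$ or $\alpha_L<\alpha_G$, and the two cases are $\alpha_L=0$ and $\alpha_G=1$.

Define
$$D:=\mathbb E\sum_t\delta^t\mathbf 1\{\omega_t=G,\ \text{refrain}\},\qquad Y:=\mathbb E\sum_t\delta^t\mathbf 1\{\omega_t=L,\ \text{act}\}.$$
Under full disclosure the receiver acts exactly in state $G$. Relative to that outcome, the sender's *saving* is $S:=D-Y$ and the receiver's *regret* is $D+cY$. She maximizes the former and he minimizes the latter. Let $S^{\mathrm U}$ be the supremum of her saving over unconditional strategies.

## 3. Applications

**Tax Enforcement.** An opening occurs when an audit method stops detecting some form of evasion, and a closing when the method is repaired. The taxpayer can find out by evading. An unconditional strategy is a publication rule that uses no individual records.

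**Security.** An operator knows when a defense has lapsed, and an intruder can probe it at a cost. Permanent secrecy invites probing, while immediate disclosure invites attack. The model describes how long the operator can withhold the news without inducing probes.

## 4. Benchmark: No Information Provision

Let $W$ be the receiver's least regret when he gets no messages. He can always ignore messages, so whatever the sender observes,
$$S\le D+cY\le W.\tag{1}$$
This is the counterpart of the bound $\pi(q)$ in DLST.

Write $\mathbb P_G$ and $\mathbb P_L$ for i.i.d. signals with distributions $f_G$ and $f_L$. Put $\Lambda_n:=Z_1\cdots Z_n$ and $\sigma:=\inf\{n\ge1:\Lambda_n\le1\}$. Define
$$p:=1-\mathbb E_L\Lambda_\sigma,\qquad \kappa:=\frac{\mathbb E_L\sigma}{p},\qquad \chi:=\frac{1-\mathbb E_L\Lambda_\sigma^2}{p},\qquad d^*:=\sqrt{\frac{2c\kappa}{b}}.$$
Here $p=\mathbb P_G(\sigma=\infty)>0$. A receiver who acts until the evidence stops favoring $G$ takes $\mathbb E_L\sigma$ actions on average in $L$, and never stops with probability $p$ in $G$. Thus $\kappa$ is the price of detecting $G$. Since $1-\Lambda^2=(1-\Lambda)(1+\Lambda)$, we have $1\le\chi<2$.

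| Binary signals | $\kappa$ | $\chi$ |
|---|---|---|
| $\alpha_L=0$ | $1/\alpha_G$ | $2-\alpha_G$ |
| $\alpha_G=1$ | $1/(1-\alpha_L)$ | $1$ |
| $\alpha_L=1-\alpha_G$ | $\alpha_G/(2\alpha_G-1)^2$ | $1/\alpha_G$ |

**The slow regime.** Fix $c,f_G,f_L,q$ and $K\ge1$, and let $b\to0$ subject to
$$b/K\le a+(1-\delta)\le Kb.$$
This covers an absorbing state with a discount rate of order $b$. It also covers a recurrent chain with $a$ of order $b$ and arbitrarily patient players. Statements about this regime hold for all sufficiently small $b$, with implicit constants that depend only on the fixed parameters.

Write $\ell:=\log(1/b)$, and let $\nu$ be the expected discounted number of openings.

**Proposition 1 (No Information Provision).** *In the slow regime, $W=\nu\big(\sqrt\chi\,d^*+O(\ell)\big)$.*

## 5. Unconditional Information Provision

**A single opening.** Suppose first that $a=0$. Represent the state by a real random variable $U$ with
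$$\mathbb P(U>u)=\min\{1,(1-q)(1-b)^u\},\qquad \omega_t=G\iff U\le t.$$
When the sender first observes $G$, she privately draws $U$ from its conditional distribution. In particular, an initial state $G$ receives a fictitious date $U\le0$.

For real $d\ge0$, the *delay-$d$ strategy* announces $G$ in the first period $t\ge0$ with $t\ge U+d$, and is silent before then. The receiver *complies* if he acts exactly from the announcement onward. Once announcements have become possible, the odds of an unannounced opening of age $j$ against state $L$ are
$$m_j(d):=\big((1-b)^{-\min\{j+1,d\}}-(1-b)^{-j}\big)^+,\qquad j=0,1,\dots$$

A *trial* is a deviation that acts in consecutive periods, at least once, and returns to compliance at a stopping time. Let $d^\circ$ be the delay at which the best trial, started at these odds, exactly breaks even. The appendix shows that it exists and is unique. Put
$$q^\circ:=1-(1-b)^{d^\circ},\qquad q_t:=1-(1-q)(1-b)^t.$$

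**Theorem 1 (Exact Optimality of a Fixed Delay).** *Let $a=0$, and let $b,\delta,c,q$ be arbitrary.*

*a) For any signal distributions, every unconditional strategy gives the sender a loss of at least*
$$\sum_{t\ge0}\delta^t\,\frac{(q_t-q^\circ)^+}{1-q^\circ}.\tag{2}$$

*b) If good news or bad news is conclusive, compliance is a best response to the delay-$d^\circ$ strategy, and the resulting loss equals (2). With $\alpha:=\frac12\sum_s|f_G(s)-f_L(s)|$, the delay $d^\circ$ is the unique solution of*
$$\sum_{j\ge0}m_j(d)\Big(1+\alpha\sum_{i=1}^j\beta^i\Big)=c.\tag{3}$$

If $q>q^\circ$, the optimal strategy begins by splitting the prior between $q^\circ$ and $1$. This is the frontloading found by DLST. All later news is held back, although the sender has no behavior to reward.

Equation (3) shows why the belief path is not enough. Its coefficients increase with the age $j$, and the delay strategy hides only the youngest openings. Suppose that $q\ge q^\circ$ and the sender instead holds the belief at $q^\circ$ by announcing $G$ with a probability that does not depend on age. The same total odds are then spread over all ages. The left side of (3) exceeds $c$, and the receiver explores.

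**Recurrent openings.** For general $a$ and an integer $d$, we use the following version of the delay-$d$ strategy:

- announce $\omega_0$;
- announce every closing immediately;
- announce an opening after $d$ periods, if the spell still lasts;
- otherwise remain silent.

The receiver complies if he acts exactly when the latest announcement was $G$. A *memoryless strategy* is the same, except that in each period an unannounced opening is announced with a constant probability.

For a $G$-spell that begins in period $u\ge1$, let $X$ be the number of its periods in which the receiver refrains, discounted to $u$. Let $\overline{\mathbb E}$ denote the average over these spells, with weights $\delta^u/\nu$.

**Theorem 2 (The Square-Root Law).** *In the slow regime, for any $f_G\neq f_L$:*

*a) $S^{\mathrm U}=\nu\big(d^*+O(\ell)\big)$. This remains true if the sender knows the whole path of the state in advance.*

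*b) For a sufficiently large constant $C$ and $d=\lfloor d^*-C\ell\rfloor$, compliance is a best response to the delay-$d$ strategy, and the saving is $\nu(d-O(1))$.*

*c) If an unconditional strategy and a best response to it save at least $\nu(d^*-\eta)$, where $\eta\ge\ell$, then*
$$Y=O(\eta\nu)\qquad\text{and}\qquad\overline{\mathbb E}\,|X-d^*|=O\big(\sqrt{\eta d^*}\big).$$

*d) A memoryless strategy to which compliance is a best response saves at most $(1/\sqrt2+o(1))S^{\mathrm U}$.*

To interpret $d^*$, note that under delay $d$ an opening is hidden with probability about $bd$, and stays hidden for another $d/2$ periods on average. A trial gains about $pbd^2/2$ and costs about $c\,\mathbb E_L\sigma$. These are equal at $d=d^*$.

**Uniqueness.** Part (c) shows that the outcome is asymptotically unique. If $\eta=o(d^*)$, actions in $L$ are negligible relative to the saving, and $X/d^*\to1$ in mean.

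## 6. Action-Based and Signal-Based Information Provision

Suppose now that some actions are *flagged* to the sender, with a probability that depends on the current state and signal. Refraining is never flagged, and an action in $L$ is flagged with a fixed probability $\gamma>0$. Action-based provision has $\gamma=1$. Under the signal-based provision of DLST, a negative signal is a flag, so $\gamma=1-\alpha_L$. Let $S^{\mathrm M}$ be the supremum of the saving when the sender observes at least these flags.

**Theorem 3 (The Value of Monitoring).**

*a) If $a=0$ and bad news is conclusive, then $S^{\mathrm U}=S^{\mathrm M}=W$ for all $b,\delta,c,q$.*

*b) In the slow regime, $S^{\mathrm M}=\nu\big(\sqrt\chi\,d^*+O(\ell)\big)$. Up to this error, the saving is attained by a fixed delay backed by the threat of permanent silence. Consequently,*
$$S^{\mathrm M}/S^{\mathrm U}\to\sqrt\chi\in[1,\sqrt2).$$
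*The limit equals $1$ if and only if bad news is conclusive.*

Monitoring matters because a trial can end mistakenly in state $G$. An unmonitored receiver still hears the announcement after such a mistake, whereas a flagged one does not. When bad news is conclusive, the mistake never occurs. The last row of the table in Section 4 shows that the constant $\sqrt2$ cannot be lowered.

## 7. Summary

**An overview.** The table lists the leading term of the saving per opening in the slow regime.

| Information provision | Strategy | Saving per opening |
|---|---|---|
| Unconditional | Memoryless, with compliance | at most $\sqrt{c\kappa/b}$ |
| Unconditional | Fixed delay | $\sqrt{2c\kappa/b}$ |
| Action-based or signal-based | Fixed delay and threat of silence | $\sqrt{2c\kappa\chi/b}$ |

As in DLST, under the strategies we construct the receiver acts only when he is certain that the state is $G$. His unused option to explore determines the delay.

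**Future directions.** We have not determined the exact optimum when neither kind of news is conclusive, or when $a>0$. In the first case the bound (2) holds, but interrupted exploration might prevent the sender from attaining it. Chains with more than two states are also left open.

## Appendix: Proofs

We begin with three observations and a lemma.

**1) Extra actions.** Fix an unconditional strategy and a best response. Let $t_0<t_1<\cdots$ be the periods in which the receiver refrains, possibly finitely many, and let $\xi_k:=\omega_{t_k}$.

Consider a deviation that also acts in some of the periods $t_k$, but keeps running the original strategy as if those actions had not been taken. Messages do not depend on behavior, so the sequence $(t_k)$ is unchanged. Given the states, the messages and the original play, the extra signals are independent with distributions $f_{\xi_k}$. If $A_k$ is the conditional probability of an extra action at $t_k$, optimality gives
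$$\mathbb E\sum_k\delta^{t_k}A_k\big(\mathbf 1\{\xi_k=G\}-c\,\mathbf 1\{\xi_k=L\}\big)\le0.\tag{A.1}$$

**2) Likelihood ratios.** Let $\rho:=\sum_s\sqrt{f_G(s)f_L(s)}<1$. Then $\mathbb E_L\sqrt{\Lambda_n}=\rho^n$, and Markov's inequality gives
$$\mathbb P_L(\Lambda_n>1)\le\rho^n,\qquad\mathbb P_G(\Lambda_n\le1)\le\rho^n.$$
For an event $E$ determined by $n$ signals, $\mathbb P_G(E)\ge\mathbb E_L[\Lambda_n;E]$, with equality if $\Lambda_n<\infty$ on $E$.

**3) The slow regime.** Here $b\le1-\beta\le(K+1)b$. Let $H$ be the expected discounted time in $L$. Then $\nu=\delta bH\ge(1-q)\delta b/(1-\beta)$, which is bounded away from zero. The expected discounted number of closings, $\nu^-$, is at most $\nu+1=O(\nu)$.

Fix a positive integer $M=O(\ell)$ with $\rho^M\le b^3$. A *test* is a sequence of actions that ends after its $n$-th action if

- (A) the product $\Lambda_n$ of its likelihood ratios is at most $1$; or
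- (B) $n\ge M$ and the product of the last $M$ ratios is at most $1$.

We set $0\cdot\infty=0$.

**Lemma 1.** *Let $I_n:=\min_{0\le i\le n}\Lambda_i$, where $\Lambda_0=1$.*

*a) $\sum_{n\ge0}\mathbb E_LI_n=\kappa$ and $\sum_{n\ge0}\mathbb E_LI_n^2=\kappa/\chi$.*

*b) Let $F$ be nondecreasing and concave with $0\le F(y)\le\min\{1,2y\}$, and let $h(y):=\sum_{n\ge0}\mathbb E_LF(yI_n)$. Then $h$ is nondecreasing and concave, $h(y)=O(\min\{\sqrt y,\log(2+y)\})$, and $h(y)\le1+\mathbb E_Lh(yZ)$.*

*c) If a possibly randomized sequential rule draws $\tau\ge0$ signals, then*
$$\kappa\,\mathbb P_G(\tau>M)\le(1+O(\rho^M))\,\mathbb E_L\tau.$$

*Proof.* (a) The sums are finite because $I_n\le\sqrt{\Lambda_n}$. We have $I_n=1$ for $n<\sigma$, and from time $\sigma$ the process restarts, multiplied by $\Lambda_\sigma$. Hence $\sum_n\mathbb E_LI_n^k=\mathbb E_L\sigma/(1-\mathbb E_L\Lambda_\sigma^k)$ for $k=1,2$.

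(b) The growth bound follows from $\mathbb E_LF(yI_n)\le\min\{1,\sqrt{2y}\rho^n\}$. For the last inequality, use $F\le1$ for the term $n=0$. For the other terms use $I_{n+1}\le Z_1I_n'$, where $I'$ is built from $Z_2,Z_3,\dots$

(c) The event $\{\tau\ge1\}$ does not depend on signals, so we may condition on it. Take $F(y)=\min\{y,1\}$. Then $h(1)=\kappa$ and $h(y)\le\kappa y$. By (b), $h(\Lambda_n)+n$ is a $\mathbb P_L$-submartingale. Stopping it at $\min\{\tau,M\}$ gives
$$\kappa\le\mathbb E_L\tau+\kappa\,\mathbb E_L[\Lambda_\tau;\tau\le M]+\mathbb E_Lh(\Lambda_M)\le\mathbb E_L\tau+\kappa\,\mathbb P_G(\tau\le M)+O(\rho^M).$$
Since $\mathbb E_L\tau\ge1$, the claim follows. ∎

### Proof of Proposition 1

**Step 1: The lower bound.** Tell the receiver whenever an $L$-spell begins, which can only lower his regret. Consider one cycle, consisting of an $L$-spell and the following $G$-spell, and count time from its start. Let $Q$ be the law of his play if the state stays $L$ forever. Set $Z_t=1$ when he refrains, and define
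$$x_0=0,\qquad x_{t+1}=(1-a)Z_tx_t+b.$$
Sum over the date of the opening and change measure. This shows that the probability of refraining in period $t$, in the $G$-spell of this cycle, is at least $(1-b)^t\mathbb E_Q[x_t;\text{refrain at }t]$. His regret in the cycle is therefore at least
$$R:=\sum_t\beta^t\,\mathbb E_QC_t,$$
where $C_t=c$ if he acts and $C_t=x_t$ if he refrains. Also $\mathbb E_Qx_t\le bt$.

Put $r:=\sqrt{2c\kappa\chi b}=b\sqrt\chi\,d^*$. Apply Lemma 1(b) to $F(y)=1-((1-y)^+)^2$, and let $\Phi(x):=c\,h(\chi x/r)$. Since $F'(y)\ge2-2y$, Lemma 1(a) gives $b\Phi'(x)\ge r-x$. Hence
$$\Phi(x+b)\ge\Phi(x)+r-x-b,\qquad\mathbb E_L\Phi(xZ)\ge\Phi(x)-c.$$
Concavity and $\Phi(0)=0$ give $\Phi((1-a)x)\ge(1-a)\Phi(x)$. Whichever action is taken, it follows that
$$(1+r/c)\,\mathbb E_QC_t+\frac{\mathbb E_Q\Phi(x_{t+1})}{1-a}\ge\mathbb E_Q\Phi(x_t)+r-b.$$
Multiply by $\beta^t$, sum, and use Jensen's inequality:
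$$(1+r/c)R\ge\frac{r-b}{1-\beta}-O(b)\sum_t\beta^t\Phi(bt).$$
By Jensen's inequality again, the last term is $O(\Phi(1))=O(\ell)$. Since $r^2=O(b)$, we obtain $R\ge r/(1-\beta)-O(\ell)$.

The discounted weight of the cycle's opening is $\delta b/(1-\beta)$, which is bounded away from zero. Summing over cycles gives a constant $C_1$ such that
$$W\ge\nu\big(\sqrt\chi\,d^*-C_1\ell\big)\quad\text{for every initial probability }q\in[0,1].\tag{A.2}$$

**Step 2: The upper bound.** Let $w:=d^*/\sqrt\chi$. The receiver runs successive tests. After a test that ends by (A) he waits $\lfloor w(1-\Lambda_n)\rfloor$ periods, and otherwise he does not wait. The first test uses rule (B) only. A *round* is a test together with its wait.

We use two facts. First, a test that is running when an $L$-spell begins takes at most $2M$ actions in that spell on average, because each block of $M$ signals ends it with probability at least $1/2$. Second, a test that starts in $G$ ends by (B) within that spell with discounted probability at most $\rho^M/(1-\delta(1-a))=O(b^2)$.

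Let $n_L$ and $n_G$ be the expected discounted numbers of rounds, other than the first, that start in $L$ and in $G$. A round starting in $L$ spends expected discounted time at least
$$\beta^{M+w+1}(wp-1-w\rho^M)=wp-O(1)$$
in $L$. A round starting in $G$ is followed by another in the same spell with discounted probability at most $1-p+O(b^2)$. For the first round this probability is $O(b^2)$. Therefore
$$n_L\le\frac{\nu(1+O(\sqrt b))}{bwp},\qquad n_G\le\frac{\nu(1+O(b))}{p}.$$

The regret has three parts.

- Actions in $L$ cost at most $c\,n_L\mathbb E_L\sigma+2cM(\nu^-+1)$.
- In a round starting in $L$, the state changes during the test with probability $O(b)$. Otherwise, the $j$-th waiting period is in $G$ with probability at most $bj$. Refraining in $G$ thus costs at most $\frac12bw^2\mathbb E_L(1-\Lambda_\sigma)^2+O(bw)$ per round.
- In a round starting in $G$, tests that end within the spell contribute an expected wait of at most $w\,\mathbb E_L[\Lambda_\sigma(1-\Lambda_\sigma)]$. If the test outlasts the spell, refraining in $G$ requires a new opening during the round. This has probability $O(b(M+w))$ and contributes $O(1)$.

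Adding these parts gives
$$\frac W\nu\le\frac{c\kappa}{bw}+\frac{w\chi}2+O(\ell)=\sqrt\chi\,d^*+O(\ell).\qquad∎$$

### Proof of Theorem 1

For $u\in\mathbb Z\cup\{\infty\}$, let $\mathbb P^u$ be the law under which signals have distribution $f_L$ before period $u$ and $f_G$ from period $u$ on. Let $u_0\le0$ be the lower end of the support of $U$, and let $k_0$ be the first period $t\ge0$ with $t-d\ge u_0$. The delay-$d$ strategy makes no announcement before $k_0$. From $k_0$ on, the odds of the unannounced ages are $m_j=m_j(d)$. Before $k_0$ they are at most $m_j$.

Consider a period from $k_0$ on in which there has been no announcement and no signal has excluded $L$. Let $y_j$ be the product of the likelihood ratios that the receiver saw in the last $j$ periods, so $y_0=1$. Count time from this period. The gain over compliance from a rule $\varphi$, divided by the current probability of $L$, is
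$$\Pi(\varphi,y)=\sum_{t\ge0}\beta^t\Big[\sum_jm_j\,y_{(j-t)^+}\,\mathbb P^{t-j}(\varphi\text{ acts at }t)-c\,\mathbb P^\infty(\varphi\text{ acts at }t)\Big].\tag{A.3}$$
This is nondecreasing in $y$. If some of the mass on $G$ is missing, as it is before $k_0$, then (A.3) is an upper bound.

Let $\Gamma(d)$ be the supremum of $\Pi(\cdot,\mathbf 1)$ over trials. Each $m_j$ is continuous and nondecreasing in $d$, and the term $t=0$ equals $(1-b)^{-d}-1-c$. Hence $\Gamma$ is continuous, strictly increasing and unbounded, with $\Gamma(0)=-c$. Its unique zero is $d^\circ$. From now on $d=d^\circ$ and $n=\lfloor d\rfloor$. Note that $k_0\le n+1$.

**Step 1: A monotone optimal trial.** After its first action, let the trial continue exactly when some signal has excluded $L$, or when the supremum of $\Pi(\cdot,y)$ over trials is nonnegative. This solves the discounted stopping problem, so its gain is zero. Let $\tau$ be its number of actions.

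Raising any one likelihood ratio either excludes $L$ or raises $y$. Thus $\{\tau>t\}$ is an increasing event in the likelihood ratios. The ratio $Z$ is stochastically larger under $f_G$ than under $f_L$, so
$$\mathbb P^u(\tau>t)\text{ is nonincreasing in }u\text{ and in }t.\tag{A.4}$$

**Step 2: Weights on the trials.** Define
$$A(k,u):=\sum_{i=0}^k\lambda_i\,\mathbb P^{u-i}(\tau>k-i).$$
Here $\lambda_k=0$ for $k<k_0$, and for $k\ge k_0$ the weight $\lambda_k$ is defined recursively by $A(k,k-n)=1$.

By induction, $0\le\lambda_k\le1$. Indeed, $\lambda_k$ has coefficient $1$ in that equation, and by (A.4) the earlier terms sum to at most $A(k-1,k-1-n)\le1$. Using (A.4) again,
$$A(k,u)\le1\ \text{ if }k-u\le n,\qquad A(k,u)\ge1\ \text{ if }k-u\ge n\text{ and }k\ge k_0.\tag{A.5}$$
Also $A(k,u)=A(k,0)$ for $u\le0$.

**Step 3: A bound for every strategy.** Take any unconditional strategy and a best response. The sender's loss is $1/(1-\delta)-R$, where now $R:=\mathbb E\sum_k\delta^{t_k}$. Let $u$ be the number of periods in which the receiver refrains in $L$.

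Apply (A.1) to the deviation that runs $\tau$ in the periods $t_i,t_{i+1},\dots$. Multiply by $\lambda_i$ and sum over $i$. The sums converge absolutely because $t_k\ge k$. We obtain
$$R\le\mathbb E\sum_k\delta^{t_k}\Big[\mathbf 1\{\xi_k=L\}\big(1+cA(k,\infty)\big)+\mathbf 1\{\xi_k=G\}\big(1-A(k,u)\big)\Big].\tag{A.6}$$
Discounted to the first period in $G$, the terms with $\xi_k=G$ sum to at most
$$B(u):=\sum_{j\ge0}\delta^j\big(1-A(u+j,u)\big)^+.$$
Let $s_j:=m_j(1-b)^{j+1}/b$ be the probability that an opening of age $j$ is unannounced under the delay strategy, and let $v:=\sum_j\delta^js_j$. We have $s_j=1$ for $j<n$. By (A.5), $B(u)\le\sum_{j\le n}\delta^j\le v+1$ for $u\ge0$.

Let $V$ be the bounded solution of
$$V(k)=1+cA(k,\infty)+\delta bB(k+1)+\beta V(k+1).\tag{A.7}$$
This is the value of the right side of (A.6), starting in $L$ after $k$ refraining periods, if the receiver always refrains in $L$ and the bound $B$ is attained in $G$.

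**Step 4: Acting in $L$ does not raise the bound.** Iterate (A.7) and use $B(u)\ge\sum_j\delta^js_j(1-A(u+j,u))$. This gives
$$V(k)\ge\frac{1+\delta bv}{1-\beta}-\sum_i\lambda_ig_i,$$
where
$$g_i=\sum_{t\ge(i-k)^+}\beta^t\Big[\sum_{j<t}m_j\,\mathbb P^{k+t-j-i}(\tau>k+t-i)-c\,\mathbb P^\infty(\tau>k+t-i)\Big].$$

We claim that $g_i\le0$. If $i\ge k$, adding the nonnegative terms with $j\ge t$ gives $\beta^{i-k}\Pi(\tau,\mathbf 1)=0$. If $i<k$, condition on the first $k-i$ signals, which have distribution $f_L$ under every law in the sum. What remains of $\tau$ is either empty or a trial. In the latter case its contribution is (A.3) at $y=\mathbf 1$ with some nonnegative terms omitted, and so is at most $\Gamma(d)=0$.

Thus $(1-\beta)V(k)\ge1+\delta bv\ge\delta bB(k)$, that is,
$$V(k)\ge\delta bB(k)+\beta V(k).\tag{A.8}$$
The right side of (A.8) is the value of acting once in $L$, which earns nothing and leaves the count $k$ unchanged. The opening probability is $b$ after every history. Hence (A.7) and (A.8) are the dynamic programming inequalities for the right side of (A.6), and
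$$R\le qB(0)+(1-q)V(0).\tag{A.9}$$

**Step 5: Proof of Part (a).** Evaluate these expressions under the delay strategy and compliance, whether or not compliance is a best response. Every trial with $\lambda_i>0$ starts at $i\ge k_0$ and has gain zero, so (A.6) is an equality.

The receiver always refrains in $L$. In $G$, put $u=\lceil U\rceil$, recalling that $A(k,u)=A(k,0)$ for $u\le0$. By (A.5):

- If $A(k,u)<1$, then $k<k_0$ or $k-u<n$, and he refrains in period $k$.
- If $A(k,u)>1$, then $k-u>n$, and the announcement has been made.

Hence (A.9) is an equality as well. No unconditional strategy therefore has a loss below $\sum_t\delta^t\mathbb P(U\le t-d^\circ)$, which is (2).

**Step 6: Compliance is a best response.** Assume that good news or bad news is conclusive. Let $J(y)\ge0$ be the supremum of (A.3) over all rules, including those that pause and resume. We must show that $J(\mathbf 1)=0$.

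Suppose $J(\mathbf 1)>0$. If $y_j$ is nondecreasing in $j$, then $J(y)\ge J(\mathbf 1)>0$, and refraining yields
$$\beta J(1,y_0,y_1,\dots)\le\beta J(y)<J(y).$$
An optimal rule therefore acts at every such $y$. We may also assume that it acts forever once $L$ is excluded.

Follow this rule from $y=\mathbf 1$. With conclusive good news, the first signal either excludes $L$ or gives $y\le\mathbf 1$. With conclusive bad news, $y$ stays nondecreasing until $L$ is excluded or a signal with $Z=0$ gives $y\le\mathbf 1$. In both cases the rule is a trial until it returns to a vector $y\le\mathbf 1$. Thus $J(\mathbf 1)\le\Gamma(d)+\beta J(\mathbf 1)=\beta J(\mathbf 1)$, a contradiction.

**Step 7: The equation for the delay.** Since $\Gamma(d)=0$, it is optimal to continue a trial when $y\ge\mathbf 1$ and to stop it when $y\le\mathbf 1$.

With conclusive good news, $\alpha=\mathbb P_G(Z=\infty)$. An optimal trial acts once and continues forever if $Z=\infty$. By (A.3), its gain is the left side of (3) minus $c$.

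With conclusive bad news, $\alpha=\mathbb P_L(Z=0)$. An optimal trial acts until $Z=0$, and its gain is
$$\sum_t\beta^t\Big[\sum_jm_j(1-\alpha)^{(t-j)^+}-c(1-\alpha)^t\Big].$$
Multiplying by $1-\beta(1-\alpha)$ again gives the left side of (3) minus $c$.

In both cases the gain is zero, and the left side of (3) is strictly increasing in $d$. ∎

### Proof of Theorem 2

**Step 1: Proof of Part (b).** Every announcement reveals the current state, so it suffices to examine each phase between announcements. After an announcement of $G$, the state is $G$ throughout the phase and acting is optimal.

Consider a phase that begins with an announcement of $L$, and count time from its start. Fix any rule for the receiver. Let $e_t$ be the probability that he acts at $t$ if the state stays $L$ forever. His actions in $L$ cost $c\sum_t\beta^te_t$.

Suppose the opening occurs at $u$. For an upper bound on his gain, let the spell last through $u+d-1$. Let $\tau_s$ count his actions in $[u,s]$. The number of his actions in $[u,u+d-1]$ is at most
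$$M\,\mathbf 1\{\tau_{u+d-1}\ge1\}+\sum_{s=u}^{u+d-1}\mathbf 1\{\tau_s>M\}.$$
The date of his first action from $u$ on has the same law as when the state stays $L$. Apply Lemma 1(c) to each $\tau_s$, conditionally on the history before $u$. The expected number of actions is then at most
$$\sum_{t=u}^{u+d-1}\Big(M+\frac{1+O(b)}\kappa(u+d-t)\Big)e_t.$$

For $t$ in this range, the discounted probability of an opening at $u$ is $\delta^ub(1-b)^{u-1}\le b\beta^{t-d}$. Summing over $u$, his gain in the phase is at most
$$b\beta^{-d}\Big(Md+(1+O(b))\frac{d(d+1)}{2\kappa}\Big)\sum_t\beta^te_t.$$
For $d\le d^*$ we have $\beta^{-d}=1+O(\sqrt b)$, so the coefficient is $\frac b{2\kappa}\big(d^2+O(d^*\ell)\big)$. This is at most $c$ when $d=\lfloor d^*-C\ell\rfloor$ and $C$ is large. No deviation is then profitable.

Each opening saves $\sum_{j<d}(\delta(1-a))^j=d-O(1)$, which proves Part (b).

**Step 2: An inequality for every strategy.** Take any unconditional strategy, possibly depending on future states, and a best response. Fix a positive integer $T\le1/b$. For each $i\ge0$, let deviation $i$ run one test in the periods $t_i,t_{i+1},\dots$, cut off after $T$ actions.

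Let $A_k^i$ be its conditional probability of acting at $t_k$. This is zero unless $0\le k-i<T$. In that range:

- If $\xi_i=\dots=\xi_k=G$, then $A_k^i\ge p-T\rho^M\ge p-b^2$.
- If $\xi_i=\dots=\xi_k=L$, then $A_k^i\le\mathbb P_L(\sigma>k-i)$.
- If $k$ lies in a run of $L$'s of the sequence $\xi$ that begins after $i$, then $A_k^i\le\rho^M$, unless $k$ is among the first $M$ indices of that run.

Each run of $L$'s that follows a $G$ is preceded by its own closing. The exceptional indices therefore have expected discounted weight at most $M\nu^-$.

For $\xi_k=G$, let $j_k\ge1$ be the rank of $t_k$ among the refraining periods of its $G$-spell. Summing (A.1) over $i$ gives
$$(p-b^2)\,\mathbb E\sum_{\xi_k=G}\delta^{t_k}\min\{j_k,T\}\le c(\mathbb E_L\sigma+b^2)H+cTM\nu^-.$$
Since $H=\nu/(\delta b)$ and $c\kappa/b=(d^*)^2/2$,
$$\mathbb E\sum_{\xi_k=G}\delta^{t_k}\min\{j_k,T\}\le\nu\Big(\frac{(d^*)^2}2+O(T\ell)\Big).\tag{A.10}$$

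Deviation $0$ alone costs at most $c(\mathbb E_L\sigma+b^2+M\nu^-)$ in state $L$. By (A.1), the first $T$ refraining periods of a $G$-spell that begins in period $0$ therefore have expected discounted weight $O(\ell\nu)$.

**Step 3: Proof of Parts (a) and (c).** Take $T=\lceil d^*\rceil$. For every $j\ge1$,
$$1\le\frac{\min\{j,T\}}{d^*}+\Big(1-\frac j{d^*}\Big)^+.$$
Sum this over the refraining periods in $G$, with weights $\delta^{t_k}$, and take expectations. The left side gives $D$. By (A.10), the first term on the right gives at most $\nu(d^*/2+O(\ell))$.

In the second term, an initial $G$-spell contributes $O(\ell\nu)$. In any other $G$-spell, the weights of the refraining periods, discounted to its start, are at most $1$ each and sum to $X$. That spell therefore contributes at most
$$\int_0^X\Big(1-\frac y{d^*}\Big)^+dy=\frac{d^*}2-\frac{((d^*-X)^+)^2}{2d^*}.$$
Altogether,
$$\frac D\nu+\frac{\overline{\mathbb E}\big[((d^*-X)^+)^2\big]}{2d^*}\le d^*+O(\ell).\tag{A.11}$$
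Since $S\le D$, this and Part (b) prove Part (a).

If $D-Y\ge\nu(d^*-\eta)$, then (A.11) gives $Y=O(\eta\nu)$. With the Cauchy–Schwarz inequality, it also gives $\overline{\mathbb E}(d^*-X)^+=O(\sqrt{\eta d^*})$. Moreover $\overline{\mathbb E}X\le D/\nu\le d^*+O(\ell)$. Part (c) follows from the identity $|X-d^*|=X-d^*+2(d^*-X)^+$.

**Step 4: Proof of Part (d).** Let $\theta$ be the announcement probability, and put $z:=\delta(1-a)(1-\theta)$. The $j$-th period after an opening, counting the opening itself, is a refraining period of that spell with discounted probability $(1-\theta)z^{j-1}$. The saving per opening is thus $\mu:=(1-\theta)/(1-z)$.

If $\theta>1/2$, then $\mu\le1$. Otherwise $1/(1-z)\le2\mu=O(b^{-1/2})$ by Part (a), so $z^T\to0$ for $T=\lceil b^{-3/4}\rceil$. Now (A.10) gives
$$\mu^2(1-z^T)\le\frac{(1-\theta)(1-z^T)}{(1-z)^2}\le\frac{(d^*)^2}2+o(1/b).$$
Hence $\mu\le(1/\sqrt2+o(1))d^*$. ∎

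### Proof of Theorem 3

**Proof of Part (a).** Consider the following receiver's strategy, which ignores messages. He waits until $k_0$ and then acts until a signal with $Z=0$ arrives. After such a signal in period $t$, he waits until period $t+\lceil d^\circ\rceil$ and starts again.

Let the sender use the delay-$d^\circ$ strategy. A signal with $Z=0$ at $t$ implies $U>t$, so no announcement occurs while he waits. After an announcement the state is $G$, no such signal can arrive, and he acts forever. His strategy therefore differs from compliance only by a sequence of trials.

Each of these trials starts with $y_j=1$ for all $j$ with $m_j>0$, so its gain is zero by Step 7 of the proof of Theorem 1. His regret thus equals the regret from compliance, which is $S^{\mathrm U}$. Hence $W\le S^{\mathrm U}$. By (1), $S^{\mathrm U}\le S^{\mathrm M}\le W$.

**Proof of Part (b).** The upper bound follows from (1) and Proposition 1.

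For the lower bound, let $d:=\lfloor\sqrt\chi\,d^*-(C_1+1)\ell\rfloor$, with $C_1$ from (A.2). The sender uses the delay-$d$ strategy, but falls silent forever after the first flag that occurs while her latest announcement is $L$. Let $\zeta$ be the period of that flag. We may let the receiver observe the flags, since this only enlarges his set of deviations.

The regret from compliance is at most $d$ per opening. We compare it with the regret from an arbitrary deviation.

*Openings after $\zeta$.* Let $\nu_\omega$ be the value of $\nu$ when the initial state is $\omega$. Even if the receiver is told $\omega_\zeta$, (A.2) shows that his regret after $\zeta$, discounted to $\zeta$, is at least $(d+\ell)\nu_{\omega_\zeta}$. Compliance loses at most $d\,\nu_{\omega_\zeta}$ on these openings. So he never gains on them, and a flag in $L$ costs him at least $\ell\nu_L$.

*Openings up to $\zeta$.* Such an opening gives him a gain of at most $d$, and only if he acts while it is unannounced.

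Consider a phase that starts with an announcement of $L$ before $\zeta$, and count time from its start. Let $e_t$ be the probability that he acts at $t$ with no earlier flag in the phase, if the state stays $L$. His first action after an opening has the same law as when the state stays $L$. As in Step 1 of the proof of Theorem 2, his gain in the phase is therefore at most
$$b\beta^{-d}d^2\sum_t\beta^te_t=O(1)\sum_t\beta^te_t.$$
Flags in $L$ during the phase cost him at least $\gamma\ell\nu_L\sum_t\beta^te_t$. Since $\nu_L$ is bounded away from zero and $\ell\to\infty$, the deviation is unprofitable for small $b$.

Compliance is thus a best response, and it saves $\nu(d-O(1))$. Together with Theorem 2(a), this gives the limit $\sqrt\chi$.

Finally, $\chi-1=\mathbb E_L[\Lambda_\sigma(1-\Lambda_\sigma)]/p$. This vanishes exactly when no signal has $0<Z<1$, that is, when bad news is conclusive. ∎
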